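# Optimal Dimension Dependence of Mean-Square Analysis for Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zha and Tao (2022) used mean-square analysis to prove an $\widetilde O(\sqrt d/\epsilon)$ mixing time for Langevin Monte Carlo, assuming that $\nabla\Delta f$ grows linearly, where $f$ is the potential. We determine, up to logarithms, how far any choice of integrator can improve this kind of guarantee. Our lower bound covers adaptive randomized algorithms that know the whole Brownian path and receive all derivatives of $f$ at each query. Under the assumptions of Li et al., mean-square error $\epsilon$ costs $\widetilde\Theta(d^{1/3}\epsilon^{-2/3})$ queries for overdamped dynamics and $\widetilde\Theta(d^{1/5}\epsilon^{-2/5})$ for kinetic dynamics. An explicit scheme with five gradients per step attains both rates. If the growth condition is replaced by operator-norm bounds on any fixed number of derivatives, the costs at fixed accuracy rise to $\widetilde\Theta(\sqrt d)$ and $\widetilde\Theta(d^{1/3})$, the same as with no higher smoothness at all.

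## 1 Introduction

Many algorithms for sampling from $d\mu\propto e^{-f(x)}dx$ on $\mathbb R^d$ are discretizations of an ergodic SDE. Mean-square analysis drives the algorithm and the SDE by the same noise and bounds their $L^2$ distance, which in turn bounds the 2-Wasserstein sampling error (Milstein & Tretyakov, 2004; Li et al., 2019). With this method, Li et al. (2022) showed that Langevin Monte Carlo (LMC) mixes in $\widetilde O(\sqrt d/\epsilon)$ steps when $f$ is smooth, strongly convex and satisfies $|\nabla\Delta f(x)|\le G(1+|x|)$. They proved that this is tight for LMC. They also suggested that the growth condition might be an artifact, and that higher-order or randomized schemes might give better bounds in their framework.

Pedrotti & Whalley (2026) confirmed the first suggestion for LMC by removing the condition. The second is less well understood. Under operator-norm bounds on four derivatives, stochastic Runge–Kutta schemes with step $h$ have error $O(d^{3/2}h^{3/2})$ (Li et al., 2019; Yang & Wang, 2026), so the gain in order comes with a loss in dimension. Higher-order bounds with better dimension dependence typically assume that $\nabla^3f$ is bounded in a stronger tensor norm (Chen & Gatmiry, 2023; Paulin & Whalley, 2024).

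Existing lower bounds do not say whether this loss is real. Classical order barriers restrict access to the Brownian motion and work in fixed dimension (Clark & Cameron, 1980; Ellinger et al., 2025). The closest result is that of Cao et al. (2021). They proved an $\Omega(\sqrt d\,N^{-3/2})$ error bound for kinetic dynamics, for algorithms with $N$ queries to the gradient and the noise, over potentials with no control beyond the Hessian.

**Our contributions.** The main contribution is a lower bound that holds for every order of smoothness, every $G$, and Langevin dynamics of every order (Theorem 3.2). It shows that operator-norm smoothness gives no benefit for overdamped dynamics until the number of queries exceeds $d$. It also shows that, under such smoothness, an overdamped scheme of global strong order $p$ has error constant $\widetilde\Omega(d^{p-1/2})$. Theorem 3.3 gives matching upper bounds.

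The second contribution is the exact value of the growth condition. It constrains only one trace of $\nabla^3f$, yet it controls the entire first-order Taylor remainder of $\nabla f$ along Gaussian increments (Lemma 4.1). This leads to a gradient-only scheme with the optimal exponents $1/3$ and $1/5$. So the condition is unnecessary for LMC, but it changes the optimal dimension exponent among all integrators.

Our lower bounds concern approximation of the SDE solution. They limit what mean-square analysis can prove, and they do not limit sampling in law.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. For a symmetric tensor, $\|M\|_{\rm op}=\sup_{|v|=1}|M[v,\dots,v]|$, which equals the multilinear operator norm by Banach's theorem. Constants $c,C>0$ may change from line to line and never depend on $d$. Tildes hide powers of $\log(2d/\epsilon)$. Throughout, $\nabla f(0)=0$.

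**Langevin Dynamics.** The overdamped and kinetic dynamics are
$$dx_t=-\nabla f(x_t)\,dt+\sqrt2\,dB_t,\tag{1}$$
$$dx_t=v_t\,dt,\qquad dv_t=-\gamma v_t\,dt-\nabla f(x_t)\,dt+\sqrt{2\gamma}\,dB_t.\tag{2}$$
We take $x_0=0$ and $v_0\sim\mathcal N(0,I)$ independent of $B$.

**Potentials.** Fix an integer $s\ge3$, a number $L_2\in(0,\frac12]$, and $L_3,\dots,L_s,G\in(0,\infty]$. The class $\mathcal F$ consists of all $f(x)=\frac12|x|^2+g(x)$ with $g\in C^s$, $\nabla g(0)=0$, and
$$\|\nabla^rg(x)\|_{\rm op}\le L_r\quad(2\le r\le s),\qquad|\nabla\Delta f(x)|\le G(1+|x|)$$
for all $x$. An infinite constant removes the corresponding constraint. Every $f\in\mathcal F$ is $\frac12$-strongly convex and $\frac32$-smooth.

**Algorithms.** An $N$-query algorithm receives all the noise, namely the path $B$ and the initial state, together with an independent random seed. It queries at most $N$ adaptively chosen points and outputs a random vector $\bar x$. Each query returns the germ of $f$ at that point, and hence its value and all its derivatives. Computation is free. This model includes Itô–Taylor, Runge–Kutta and randomized midpoint schemes with arbitrary iterated integrals and step sizes. The minimax error at time $T$ is
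$$\mathsf e_N(T)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F}\ \|\bar x-x_T\|_2.$$

## 3 Mean-Square Complexity of Langevin-Type Dynamics

Let $z_t$ be the position process when $g=0$. Variation of constants puts both (1) and (2) in the form
$$x_t=z_t-\int_0^tk(t-u)\nabla g(x_u)\,du\tag{3}$$
with a scalar kernel $k$. We use only the following properties.

**Definition 3.1.** The dynamics (3) is *admissible* with exponent $H\in[\frac12,1]$ and constant $K\ge1$ if:

1. $k\in C^1$, $|k(t)|+|k'(t)|\le Ke^{-t/K}$, and $\int_0^1k^2\ge1/K$.
2. $z$ is a continuous centered Gaussian process with i.i.d. coordinates and $z_0=0$. The standard deviation $\rho(t,u)$ of one coordinate of $z_t-z_u$ satisfies
$$K^{-1}(|t-u|\wedge1)^H\le\rho(t,u)\le K(|t-u|\wedge1)^H.$$

*Remark.* Overdamped dynamics has $H=\frac12$. Kinetic dynamics with any friction has $H=1$, as do higher-order Langevin dynamics such as that of Mou et al. (2021). See Lemma C.1.

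**Theorem 3.2 (Lower Bound of Integration Error: General Case).** *For admissible dynamics there is $c=c(K,s)>0$ with the following property. Let $d\ge5$, $T\ge1$ and $N\ge2$. For every $N$-query algorithm there is $f\in\mathcal F\cap C^\infty$ such that, with probability at least $c$,*
$$|\bar x-x_T|\ \ge\ \frac{c}{\sqrt{N\log N}}\,\min\left\{\min_{2\le r\le s}L_r\Big(\frac{\sqrt d}{N^H}\Big)^{r-1},\ \frac{G\sqrt d}{N^{2H}}\right\}.\tag{4}$$

*Remark (what is new).* Hiding random signs in disjoint bumps goes back to Bakhvalov (1959), and Cao et al. (2021) brought this type of argument to Langevin dynamics. A sum of bumps in separate coordinates does not give (4), because a bump narrow enough to be crossed in one step has a large third derivative. We instead add up bump patterns over exponentially many five-dimensional projections. Each projected path still crosses a bump in one step. A fixed unit vector, however, has length about $d^{-1/2}$ in a typical projection, and the independent signs cancel. Each further derivative therefore gains a factor $d^{-1/2}$ in operator norm.

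**Theorem 3.3 (Upper Bound of Integration Error: General Case).** *Suppose the dynamics is admissible and $L_2\int_0^\infty|k|\le\frac12$. There are $h_0,C$, depending only on $K$ and $s$, such that for $h\le h_0$ and every $T$, an algorithm with $2\lceil T/h\rceil$ queries achieves*
$$\sup_{f\in\mathcal F}\|\bar x-x_T\|_2\le C\sqrt h\,\min_{2\le r\le s}L_r(\sqrt d\,h^H)^{r-1}.$$

The kernel condition holds for (1), and for (2) with $\gamma\ge2$, since then $k\ge0$ and $\int k=1$. When $G=\infty$ and $N\ge CT$, the two theorems agree up to a factor $CT^s\sqrt{\log N}$. Sampling requires only a logarithmic $T$.

**Corollary 3.4 (Order Versus Dimension).** *Let $L_2=\frac12$, $L_3=\dots=L_s=1$ and $G=\infty$. Suppose a scheme uses $O(1)$ queries per step and has error at most $C_d\,h^p$ on $\mathcal F$ at time $1$, for all $h$ below a dimension-free threshold. Then, for large $d$,*
$$C_d\ge c\,d^{(2p-1)/(4H)}/\sqrt{\log d}.$$

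Theorem 3.3 attains this power whenever $p=\frac12+H(r-1)$ with $2\le r\le s$. In particular, under operator-norm assumptions, the best constant for an overdamped scheme of order $3/2$ is $\widetilde\Theta(d)$.

## 4 Optimal Integrators Under Linear Growth of $\nabla\Delta f$

We now match the last term of (4). The assumptions are those of Li et al. (2022).

**A1 (Smoothness and Strong Convexity).** $f\in C^2$ and $mI\preceq\nabla^2f\preceq LI$ with $m>0$.

**A2 (Linear Growth).** $f\in C^3$ and $|\nabla\Delta f(x)|\le G(1+|x|)$.

*Remark.* Our upper bounds use only the weaker inequality $|\nabla\Delta f(x)|\le G(\sqrt d+|x|)$. This follows from the strongly Hessian Lipschitz condition $|\nabla^3f[M]|\le G\|M\|_F$ of Chen & Gatmiry (2023) by taking $M=I$.

**Lemma 4.1 (Gaussian Taylor Remainder).** *Under A1 and A2, for $\xi\sim\mathcal N(0,I)$, $x\in\mathbb R^d$ and $0<t\le1$,*
$$\big\|\nabla f(x+\sqrt t\,\xi)-\nabla f(x)-\sqrt t\,\nabla^2f(x)\xi\big\|_2\le t\Big(L\sqrt d+4G\big(|x|+3\sqrt d\big)\log\frac et\Big).$$

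An $L_3$-Lipschitz Hessian gives only $L_3td$ here. The proof of the lemma is a Gaussian version of the dyadic iteration used for Schauder estimates.

**The Scheme.** Write (1) or (2) as
$$dy=(Ay-S\nabla f(Py))\,dt+\Sigma\,dB.$$
For (1), $y=x$, $A=0$ and $S=P=I$. For (2), $y=(x,v)$, $Ay=(v,-\gamma v)$, $Sw=(0,w)$ and $Py=x$.

Given a state $y$ with $x=Py$, freeze the gradient at $x$ and set, for $0\le t\le h$,
$$\tilde y_t=e^{tA}y-\int_0^te^{(t-u)A}S\nabla f(x)\,du+\int_0^te^{(t-u)A}\Sigma\,dB_u.$$
Let $\tilde x_t=P\tilde y_t$, and let $b_t=P\int_0^te^{(t-u)A}\Sigma\,dB_u$ be its noise part. Draw $\tau$ uniformly from $[0,h]$, independently of everything else, and put
$$F(t)=e^{(h-t)A}S\big(\nabla f(\tilde x_t)-\nabla f(x)\big),\qquad\zeta=\frac1h\int_0^hb_t\,dt-\frac{b_\tau+b_{h-\tau}}2.$$
One step is
$$\Phi(y)=\tilde y_h-\frac h2\big(F(\tau)+F(h-\tau)\big)-\frac h2S\big(\nabla f(x+\zeta)-\nabla f(x-\zeta)\big).\tag{5}$$

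A step takes five gradients and a bounded number of Gaussian vectors. The first term is LMC or its kinetic version. The second is a randomized midpoint correction (Shen & Lee, 2019) with antithetic nodes (Haber, 1967); see Bou-Rabee & Kleppe (2023) for other randomized integrators of order $5/2$. The third has mean zero and cancels the leading Brownian part of the quadrature error.

Let $\bar y_j$ be the iterates of (5) started at $y_0$, and let $\bar x_j=P\bar y_j$.

**Theorem 4.2 (Non-Asymptotic Error Bound).** *Assume A1. Consider (1) with $H=\frac12$, or (2) with $\gamma^2>L$ and $H=1$. Let $G$ be the constant in A2 and $L_3$ the Lipschitz constant of $\nabla^2f$, either of which may be infinite. Put*
$$\omega=\sqrt d\,h^{2H}+\min\Big\{\sqrt d\,h^H,\ L_3\,d\,h^{2H},\ G\sqrt d\,h^{2H}\log\tfrac1h\Big\}.$$
*There are $h_0,c,C$, depending only on $m,L,\gamma$, such that for $h\le h_0$ and all $j\ge0$,*
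$$\max\big\{\|\bar x_j-x_{jh}\|_2,\ W_2(\mathrm{Law}(\bar x_j),\mu)\big\}\le C\sqrt d\,e^{-cjh}+C\sqrt h\,\omega.$$

For fixed $m,L,G$ and $\epsilon\le1$, the mixing time of (5) in $W_2$ is therefore $\widetilde O(d^{1/3}\epsilon^{-2/3})$ for (1) and $\widetilde O(d^{1/5}\epsilon^{-2/5})$ for (2).

**Optimality.** Let $T_\epsilon=C_*\log(2d/\epsilon)$, where $C_*$ is any sufficiently large fixed constant, so that the dynamics has mixed by time $T_\epsilon$. Let $\mathsf N(\epsilon)$ be the least $N\ge2$ with $\mathsf e_N(T_\epsilon)\le\epsilon$.

**Theorem 4.3 (Exact Query Complexity).** *Consider (1), or (2) with $\gamma=2$. Let $d\ge5$, $0<\epsilon\le1$, $L_2=\frac12$, $L_3=\dots=L_s=1$ and $G\in[1,\infty]$. Then*
$$\mathsf N(\epsilon)=\widetilde\Theta\left(\min\left\{\Big(\frac d{\epsilon^2}\Big)^{\frac1{1+2H}},\ \Big(\frac{d^{s-1}}{\epsilon^2}\Big)^{\frac1{1+2H(s-1)}},\ \Big(\frac{G^2d}{\epsilon^2}\Big)^{\frac1{1+4H}}\right\}\right).$$
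*If instead $L_3=\dots=L_s=\infty$, the same holds with the middle term deleted.*

| Additional assumption | Overdamped | Kinetic |
|---|---|---|
| None | $d^{1/2}\epsilon^{-1}$ | $d^{1/3}\epsilon^{-2/3}$ |
| $L_3=\dots=L_s=1$, $\ \epsilon\ge d^{-1/(4H)}$ | $d^{1/2}\epsilon^{-1}$ | $d^{1/3}\epsilon^{-2/3}$ |
| $L_3=\dots=L_s=1$, $\ \epsilon\le d^{-1/(4H)}$ | $(d^{s-1}\epsilon^{-2})^{1/s}$ | $(d^{s-1}\epsilon^{-2})^{1/(2s-1)}$ |
| A2 with $G=1$ | $d^{1/3}\epsilon^{-2/3}$ | $d^{1/5}\epsilon^{-2/5}$ |

Table 1: Optimal number of queries, up to logarithms. The upper bounds in the first row are known (Shen & Lee, 2019; He et al., 2020). Its kinetic lower bound is due to Cao et al. (2021), for a weaker oracle.

Scheme (5) attains every entry except those of the third row with $s\ge4$, where Theorem 3.3 uses higher derivatives.

**Discussion.** Approximating the law can be cheaper than approximating the path. Under A1 alone, Chen et al. (2026) obtain $W_2$ mixing times $\widetilde O(d^{1/3}\epsilon^{-2/3})$ for Heun's method and $\widetilde O(d^{1/4}\epsilon^{-1/2})$ for a kinetic midpoint method, using cancellations in distribution. The second row of Table 1 shows that a mean-square comparison with the SDE cannot give these rates for any scheme, even with arbitrarily many bounded derivatives. With unrestricted computation, $d^{o(1)}$ queries suffice for well-conditioned targets at constant total variation error (OpenAI, 2026). We therefore claim no record for the query complexity of sampling.

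## 5 Examples

We illustrate the role of $G$ for overdamped dynamics with three exact calculations.

First, take $L_2=\frac12$, $L_r=d^{-(r-2)/4}$ for $r\ge3$, and $G=d^{1/4}$. All derivatives of orders $3$ to $s$ then tend to zero uniformly as $d\to\infty$. Nevertheless, (4) gives error at least $c\sqrt d/(N\sqrt{\log N})$ for every $2\le N\le\sqrt d$.

The other two examples are the test potentials of Li et al. (2022). For $f_1=\frac12|x|^2+\log\sum_ie^{x_i}$, let $p$ be the softmax of $x$. Then $\nabla\Delta f_1=-2(\mathrm{diag}(p)-pp^\top)p$, so $G\le2$ and (5) needs $\widetilde O(d^{1/3}\epsilon^{-2/3})$ steps.

For $f_2=\frac12|x|^2-\frac1{2\sqrt d}\sum_i\cos(d^{1/4}x_i)$, the entries of $\nabla\Delta f_2$ are $-\frac12d^{1/4}\sin(d^{1/4}x_i)$. Even the weaker form of A2 then requires $G$ of order $d^{1/4}$. At constant accuracy, this is exactly where the first and third terms of Theorem 4.3 meet.

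## 6 Conclusion

We determined the mean-square query complexity of well-conditioned Langevin dynamics, up to logarithms, under operator-norm smoothness of every order and under linear growth of $\nabla\Delta f$. At fixed accuracy, only the growth condition improves the dimension exponent.

Three questions remain. (i) Can the logarithms be removed? (ii) What is the optimal dependence on the condition number? (iii) Can gradients alone attain the third row of Table 1 when $s\ge4$?

## A Proof of Results in Section 3

### A.1 Proof of Theorem 3.2 (Lower Bound of Integration Error)

**Step 1: the hard potentials.** We will choose a large constant $R$, then a small constant $c_0\le1$, and finally an amplitude $a$. Put
$$h=c_0/N,\qquad\delta=h^H,\qquad\ell=\sqrt d\,\delta,\qquad n=\lfloor d/5\rfloor.$$
Let $x^{(1)},\dots,x^{(5)}\in\mathbb R^n$ be the first five blocks of $x$. For $\nu\in\{\pm1\}^n$, define
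$$W_\nu x=n^{-1/2}\big(\langle\nu,x^{(1)}\rangle,\dots,\langle\nu,x^{(5)}\rangle\big).$$
The five rows of $W_\nu$ are orthonormal.

Fix a nonzero $\phi\in C_c^\infty((0,1)^5)$. For $\alpha\in\mathbb Z^5$ and a shift $\theta\in[0,1)^5$, put
$$\mathcal Q_\alpha=\delta\big(\alpha+\theta+[0,1)^5\big),\qquad\phi_\alpha(y)=\phi(y/\delta-\alpha-\theta).\tag{6}$$
We use the shift supplied by Lemma C.3.

Let $\chi(x)=\chi_0(|x|^2/d)$, where $\chi_0$ is smooth, takes values in $[0,1]$, equals $1$ on $[1/R,R]$, and is supported in $[1/(2R),2R]$. We require $c_0$ to be small enough that $\delta|\nabla\chi|\le1$ and Lemma C.3 applies.

With independent uniform signs $\sigma_{\nu\alpha}$, independent of the noise and the seed, define
$$\tilde g_\sigma(x)=a\delta\,2^{-n/2}\sum_{\nu,\alpha}\sigma_{\nu\alpha}\phi_\alpha(W_\nu x),\qquad g_\sigma=\chi\tilde g_\sigma,\qquad f_\sigma=\tfrac12|x|^2+g_\sigma.\tag{7}$$
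The function $g_\sigma$ is smooth, vanishes near $0$, and depends on finitely many signs. We extend the algorithm to $f_\sigma\notin\mathcal F$ by letting it output $0$ as soon as its answers are inconsistent with $\mathcal F$.

**Step 2: the linear response.** Define
$$\Lambda_t=\int_0^tk(t-u)\nabla g_\sigma(z_u)\,du=a\,2^{-n/2}\sum_{\nu,\alpha}\sigma_{\nu\alpha}V_{\nu\alpha}(t),$$
$$V_{\nu\alpha}(t)=\delta\int_0^tk(t-u)\,\nabla\big[\chi\cdot(\phi_\alpha\circ W_\nu)\big](z_u)\,du.$$
The vectors $V_{\nu\alpha}(t)$ depend only on the noise.

Let $\mathcal T_{\nu\alpha}$ be the occupation times of Lemma C.2 for $W=W_\nu$. Then $|V_{\nu\alpha}(t)|\le C\mathcal T_{\nu\alpha}$, with $C$ independent of $R$. That lemma gives
$$\|\Lambda_t\|_2\le Ca\sqrt h\qquad(t\ge0).\tag{8}$$

Write $V_{\nu\alpha}=V_{\nu\alpha}(T)$, and let $V^0_{\nu\alpha}$ be the same vector with $\chi$ replaced by $1$. The two integrands agree when $|z_u|^2/d\in[1/R,R]$. Lemmas C.3 and C.2 therefore give, for each $\nu$,
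$$\mathbb E\sum_\alpha|V^0_{\nu\alpha}|^2\ge c_1h,\qquad\mathbb E\sum_\alpha|V_{\nu\alpha}-V^0_{\nu\alpha}|^2\le CR^{-1/4}h.$$
Fix $R$ so that the second bound is at most $c_1h/4$. The triangle inequality yields $\mathbb E\sum_\alpha|V_{\nu\alpha}|^2\ge c_1h/4$.

**Step 3: the queries miss much of the response.** For each $\nu$, the germ of $f_\sigma$ at $x$ involves only the sign $\sigma_{\nu\alpha}$ with $W_\nu x\in\mathcal Q_\alpha$. Strengthen the oracle so that it reveals these signs.

Let $\mathcal S_\nu$ be the set of indices $\alpha$ revealed for $\nu$ by the end of the run. Then $|\mathcal S_\nu|\le N$. However this set depends on the noise and the signs, Hölder's inequality, Jensen's inequality and Lemma C.2 give
$$\mathbb E\sum_{\alpha\in\mathcal S_\nu}|V_{\nu\alpha}|^2\le CN^{1/3}\Big(\mathbb E\sum_\alpha\mathcal T_{\nu\alpha}^3\Big)^{2/3}\le CN^{1/3}h^{4/3}=Cc_0^{1/3}h.$$
Fix $c_0$ so that this is at most $c_1h/8$, and set
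$$Y=2^{-n}\sum_\nu\sum_{\alpha\notin\mathcal S_\nu}|V_{\nu\alpha}|^2.$$
Then $\mathbb EY\ge c_1h/8$, while $\|Y\|_2\le Ch$ by Lemma C.2. The Paley–Zygmund inequality gives $\mathbb P(Y\ge c_1h/16)\ge c$.

**Step 4: anti-concentration.** Once the noise and the seed are fixed, the algorithm is a decision tree in the signs. Condition also on the leaf it reaches. Then $\bar x$ and $Y$ are fixed, and the unrevealed signs remain independent and uniform. Hence
$$\bar x-z_T+\Lambda_T=w+aU,\qquad U=2^{-n/2}\sum_\nu\sum_{\alpha\notin\mathcal S_\nu}\sigma_{\nu\alpha}V_{\nu\alpha},$$
for a fixed vector $w$.

Conditionally, $\mathbb E|U|^2=Y$ and $\mathbb E|U|^4\le3Y^2$. So $|U|^2\ge Y/2$ with probability at least $1/12$. Moreover, $U$ is symmetric and $\max\{|w+aU|,|w-aU|\}\ge a|U|$. Thus $|w+aU|^2\ge a^2Y/2$ with conditional probability at least $1/24$. Together with Step 3, this gives constants $c_2,q>0$, independent of $a$, such that
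$$\mathbb P\big(|\bar x-z_T+\Lambda_T|\ge2c_2a\sqrt h\big)\ge q.\tag{9}$$

**Step 5: membership in $\mathcal F$.** By Lemma D.1 and Markov's inequality, there is $C_1$ such that the event
$$\mathcal G=\Big\{\sup_x\|\nabla^rg_\sigma(x)\|_{\rm op}\le C_1a\ell^{1-r}\sqrt{\log N}\ \text{ for }2\le r\le s\Big\}$$
has probability at least $1-q/4$. It depends only on $\sigma$. For a constant $\eta\in(0,1]$, choose
$$a=\frac{\eta}{C_1\sqrt{\log N}}\min\Big\{\min_{2\le r\le s}L_r\ell^{r-1},\ \frac{G\ell^2}{\sqrt{2Rd}}\Big\}.$$
On $\mathcal G$ we have $\|\nabla^rg_\sigma\|_{\rm op}\le\eta L_r$ and
$$|\nabla\Delta f_\sigma|\le d\,\|\nabla^3g_\sigma\|_{\rm op}\le G\sqrt{d/(2R)}.$$
Since $g_\sigma$ vanishes where $|x|<\sqrt{d/(2R)}$, it follows that $|\nabla\Delta f_\sigma(x)|\le G|x|$ everywhere. So $f_\sigma\in\mathcal F$ on $\mathcal G$.

**Step 6: the nonlinear remainder.** Let $D_t=x_t-z_t+\Lambda_t$. By (3),
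$$D_t=-\int_0^tk(t-u)\big(\nabla g_\sigma(x_u)-\nabla g_\sigma(z_u)\big)\,du.$$
On $\mathcal G$, the gradient difference has norm at most $\eta(|D_u|+|\Lambda_u|)$.

The number $M=\sup_{t\le T}\mathbb E[\mathbf 1_{\mathcal G}|D_t|]$ is finite because $\nabla g_\sigma$ is bounded. Since $\int|k|\le K^2$, (8) gives $M\le\eta K^2(M+Ca\sqrt h)$. Hence $M\le C\eta a\sqrt h$ for small $\eta$. By Markov's inequality, we can fix $\eta$ so that
$$\mathbb P\big(\mathcal G\cap\{|D_T|\ge c_2a\sqrt h\}\big)\le q/4.$$
Combining this with (9) gives
$$\mathbb P\big(\mathcal G\cap\{|\bar x-x_T|\ge c_2a\sqrt h\}\big)\ge q/2.$$
So for some fixed $\sigma\in\mathcal G$, the error is at least $c_2a\sqrt h$ with probability at least $q/2$. Substituting $a$, $\ell$ and $h$ gives (4). ∎

### A.2 Proof of Theorem 3.3 (Upper Bound of Integration Error)

We use a Taylor surrogate with a random correction, as in randomized ODE solvers (Heinrich & Milla, 2008). Fix $r$ attaining the minimum. Let $t_j=jh$ and $I_j=[t_j,t_{j+1})$, and let the $\tau_j$ be independent and uniform on $I_j$.

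**The algorithm.** Query at $\bar x_{t_j}$, and let $p_j$ be the Taylor polynomial of $\nabla g$ of degree $r-2$ at that point. Let $F_j(x)$ be the projection of $p_j(x)$ onto the closed ball with center $\nabla g(\bar x_{t_j})$ and radius $L_2|x-\bar x_{t_j}|$. This ball contains $\nabla g(x)$, so
$$|\nabla g(x)-F_j(x)|\le\min\big\{|x-\bar x_{t_j}|,\ L_r|x-\bar x_{t_j}|^{r-1}\big\}.\tag{10}$$
Write $q_u=\nabla g(\bar x_u)-F_j(\bar x_u)$ for $u\in I_j$. Interval by interval, define
$$\bar x_t=z_t-\int_0^tk(t-u)F_{\lfloor u/h\rfloor}(\bar x_u)\,du-h\sum_{t_{j+1}\le t}k(t-\tau_j)\,q_{\tau_j}.\tag{11}$$
Each $F_j$ is locally Lipschitz and satisfies $|F_j(x)|\le|x|+|\bar x_{t_j}|$. So (11) has a unique solution, with all moments bounded on bounded intervals. Evaluating $q_{\tau_j}$ takes one more query. The path on $I_j$ is independent of $\tau_j$. The output is $\bar x_T$.

**Moments.** Rewrite (11) as
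$$\bar x_t=z_t-\int_0^tk(t-u)\nabla g(\bar x_u)\,du+\mathcal E_t,\qquad\mathcal E_t=\int_0^tk(t-u)q_u\,du-h\sum_{t_{j+1}\le t}k(t-\tau_j)q_{\tau_j}.\tag{12}$$
Let $p=2(r-1)$, $M=\sup_{t\le T}\|\bar x_t\|_p$ and $J=\sup_{t\le T}\|\bar x_t-\bar x_{h\lfloor t/h\rfloor}\|_p$. By (10) and independence, $\|q_u\|_p$ and $\|q_{\tau_j}\|_p$ are at most $J$. Thus (12) gives
$$M\le C\sqrt d+M/2+CJ.$$
For $t\in I_j$, subtract (11) at $t_j$ from (11) at $t$. The two sums have the same index set, and $|k(t-u)-k(t_j-u)|\le Khe^{-(t_j-u)/K}$ for $u\le t_j$. Hence
$$J\le C\sqrt d\,h^H+Ch(M+J).$$
For small $h$, these two inequalities imply $J\le C\sqrt d\,h^H$. By (10),
$$\|q_u\|_2\le Q:=CL_r(\sqrt d\,h^H)^{r-1}.$$

**The error.** The terms $\int_{I_j}k(t-u)q_u\,du-hk(t-\tau_j)q_{\tau_j}$ are martingale differences for the filtration generated by $z,\tau_0,\dots,\tau_j$. Their $L^2$ norms are at most $Che^{-(t-t_j)/K}Q$. The last, incomplete interval contributes at most $KhQ$. Therefore $\|\mathcal E_t\|_2\le C\sqrt h\,Q$.

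Subtracting (3) from (12) and using $L_2\int|k|\le\frac12$ gives
$$\sup_{t\le T}\|\bar x_t-x_t\|_2\le2\sup_{t\le T}\|\mathcal E_t\|_2\le C\sqrt h\,Q.\qquad∎$$

### A.3 Proof of Corollary 3.4 (Order Versus Dimension)

Take $1/h=\lceil d^{1/(2H)}\rceil$. Then $N\asymp1/h$ and $\sqrt d\,N^{-H}\asymp1$. Theorem 3.2 gives $C_dh^p\ge c\sqrt{h/\log d}$, which is the claim. ∎

## B Proof of Results in Section 4

### B.1 Proof of Lemma 4.1 (Gaussian Taylor Remainder)

Let $U_t(\xi)=\nabla f(x+\sqrt t\,\xi)$ and $\Gamma=G(|x|+3\sqrt d)$. By A2, or its weaker form, $\|\nabla\Delta f(x+\sqrt u\,\xi)\|_2\le\Gamma$ for $u\le4$.

Let $\xi'$ be an independent copy of $\xi$. The Ornstein–Uhlenbeck operator
$$\mathsf TU(\xi)=\mathbb E_{\xi'}\,U\big(\tfrac12\xi+\tfrac{\sqrt3}2\xi'\big)$$
multiplies the Hermite component of degree $j$ by $2^{-j}$. We have $\mathsf TU_{4t}(\xi)=\mathbb E_{\xi'}\nabla f(x+\sqrt t\,\xi+\sqrt{3t}\,\xi')$. Since $\nabla^2f$ is bounded, Itô's formula gives
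$$\mathsf TU_{4t}-U_t=\frac12\int_0^{3t}\mathbb E_{\xi'}\nabla\Delta f(x+\sqrt t\,\xi+\sqrt u\,\xi')\,du.$$
Consequently
$$\|\mathsf TU_{4t}-U_t\|_2\le\tfrac32t\Gamma\qquad(t\le1).\tag{13}$$
We bound the Hermite components of the remainder separately.

*Degrees at least two.* Let $D(t)$ be the norm of this part of $U_t$. By (13), $D(t)\le\frac14D(4t)+\frac32t\Gamma$, that is,
$$\frac{D(t)}t\le\frac{D(4t)}{4t}+\frac32\Gamma.$$
After at most $\log(e/t)$ iterations, the argument $t'$ lies in $(1,4]$. There $D(t')\le\|U_{t'}-\nabla f(x)\|_2\le L\sqrt{t'd}$. Hence
$$D(t)\le t\big(L\sqrt d+\tfrac32\Gamma\log(e/t)\big).$$

*Degree one.* By Gaussian integration by parts, this part of $U_t$ is $\sqrt t\,M_t\xi$, where $M_t=\mathbb E\nabla^2f(x+\sqrt t\,\xi)$. The corresponding part of $\mathsf TU_{4t}$ is $\sqrt t\,M_{4t}\xi$. So (13) gives $\|M_{4t}-M_t\|_F\le\frac32\sqrt t\,\Gamma$. Apply this at $t/4,t/16,\dots$ and sum. Since $M_u\to\nabla^2f(x)$ as $u\to0$,
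$$\sqrt t\,\|M_t-\nabla^2f(x)\|_F\le\tfrac32t\Gamma.$$

*Degree zero.* Itô's formula gives $|\mathbb EU_t-\nabla f(x)|\le\frac12t\Gamma$.

Adding the three bounds proves the lemma. ∎

### B.2 Proof of Theorem 4.2 (Non-Asymptotic Error Bound)

We evaluate local errors along a stationary solution, as in Sanz-Serna & Zygalakis (2021). The invariant law $\pi$ is $\mu$ for (1) and $\mu\otimes\mathcal N(0,I)$ for (2). Let $y_t^*$ start from $\pi$, independently of $B$, and be driven by $B$. Integration by parts gives $\mathbb E_\mu\langle x,\nabla f(x)\rangle=d$, so $\mathbb E_\mu|x|^2\le d/m$. Thus $\|y_0-y_0^*\|_2\le C\sqrt d$.

Use the norm $|\cdot|_*$ of Lemma C.4 throughout. Let $\Phi_j$ be the random map of step $j$, and put
$$D_j=\bar y_j-y^*_{jh},\qquad E_j=\Phi_j(y^*_{jh})-y^*_{(j+1)h}.$$
Then $D_{j+1}=\big(\Phi_j(\bar y_j)-\Phi_j(y^*_{jh})\big)+E_j$. By Lemma E.2, the bracket equals $D_j+O(h|D_j|)$ and contracts in mean square. Expanding the square and conditioning on the past gives
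$$\|D_{j+1}\|_2^2\le(1-\beta h)\|D_j\|_2^2+2\|D_j\|_2\Big(\big\|\mathbb E[E_j\mid y^*_{jh}]\big\|_2+Ch\|E_j\|_2\Big)+\|E_j\|_2^2.$$
By Lemma E.1 and Young's inequality, the right side is at most
$$(1-\beta h/2)\|D_j\|_2^2+Ch^2\omega^2.$$
Therefore $\|D_j\|_2\le C\sqrt d\,e^{-\beta jh/4}+C\sqrt h\,\omega$.

Since $Py^*_{jh}\sim\mu$, this proves the $W_2$ bound. Lemma C.4 also gives $\|y_t-y_t^*\|_2\le C\sqrt d\,e^{-\beta t}$, and the triangle inequality proves the other bound. ∎

### B.3 Proof of Theorem 4.3 (Exact Query Complexity)

The minimum of $(\sqrt d\,N^{-H})^{r-1}$ over $2\le r\le s$ is attained at $r=2$ or $r=s$. So Theorem 3.2 gives
$$\mathsf e_N(T_\epsilon)^2\ge\frac c{\log N}\min\Big\{\frac d{N^{1+2H}},\ \frac{d^{s-1}}{N^{1+2H(s-1)}},\ \frac{G^2d}{N^{1+4H}}\Big\}.$$
The middle term is absent when $L_3=\dots=L_s=\infty$. Requiring the right side to be at most $\epsilon^2$ gives the lower bound.

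For the upper bound, take $h$ dividing $T_\epsilon$, so that the cost is $O(T_\epsilon/h)$. Theorem 3.3 gives squared errors $Cdh^{1+2H}$ and, when $L_s=1$, $Cd^{s-1}h^{1+2H(s-1)}$. When $G<\infty$ and $C_*$ is large, Theorem 4.2 gives squared error at most $\epsilon^2/2+CG^2dh^{1+4H}\log^2(1/h)$. Solve each bound for $h\le h_0$ and use the cheapest algorithm. ∎

## C Some Properties of the Dynamics

**Lemma C.1 (Admissibility).** *Dynamics (1) is admissible with $H=\frac12$. The following dynamics on $(\mathbb R^d)^q$ is admissible with $H=1$:*
$$dy=(A_0y-\mathbf e_2\nabla g(x))\,dt+\Sigma\,dB,\qquad y=(x,v,\dots).$$
*Here $A_0$ and $\Sigma$ are fixed matrices acting identically on the $d$ coordinates, and the first equation is $dx=v\,dt$. The eigenvalues of $A_0$ have negative real parts, and $(A_0,\Sigma)$ is controllable. Initially $x_0=0$ and the other blocks are independent standard Gaussians. This family includes (2) for every $\gamma>0$.*

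*Proof.* For (1), $k(t)=e^{-t}$ and
$$\rho(t+u,t)^2=1-e^{-2u}+(1-e^{-u})^2(1-e^{-2t})\asymp u\wedge1.$$

In the second case $k(t)=(e^{tA_0})_{12}$. This kernel and its derivative decay exponentially, and $k'(0)=1$, so condition 1 holds.

The variance of a coordinate of $\dot z_t$ is continuous in $t$, positive, and has a positive limit. It is therefore bounded above and below. For $|t-u|\le1$, a coordinate of $\dot z_t-\dot z_u$ has standard deviation $O(|t-u|^{1/2})$. Integrating gives $\rho(t,u)\asymp|t-u|$ whenever $|t-u|\le t_0$, for some fixed $t_0>0$.

For larger gaps, stability bounds $\rho$ above. The variance contributed by the noise in the last $t_0$ units of time is positive by controllability, and it bounds $\rho^2$ below. ∎

In the next two lemmas, $W$ is any matrix with five orthonormal rows and $y_u=Wz_u$. The law of $y$ does not depend on $W$. We take $h\le1$ and $\delta=h^H$, and use the notation (6). Put
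$$p(u)=\min\{1,\ h/(|u|\wedge1)\}^{5/2}.$$
Bounding the Gaussian density and using $H\ge\frac12$ gives
$$\mathbb P(|y_u-y_{u'}|_\infty\le\delta)\le\min\{1,\delta/\rho(u,u')\}^5\le K^5p(u-u').\tag{14}$$

**Lemma C.2 (Occupation Times).** *Fix $t\ge0$ and any shift $\theta$. Let $w(u)=e^{-(t-u)/K}$ and $\mathcal T_\alpha=\int_0^tw(u)\mathbf 1\{y_u\in\mathcal Q_\alpha\}\,du$. For $R\ge1$, let $\mathcal T'_\alpha$ be the same integral restricted to times with $|z_u|^2/d\notin[1/R,R]$. Then, with $C=C(K)$,*
$$\Big\|\sum_\alpha\mathcal T_\alpha^2\Big\|_2\le Ch,\qquad\mathbb E\sum_\alpha\mathcal T_\alpha^3\le Ch^2,\qquad\mathbb E\sum_\alpha(\mathcal T'_\alpha)^2\le CR^{-1/4}h.$$

*Proof.* Let $\mathcal T(u)$ be the occupation time of the cube containing $y_u$. Minkowski's inequality and (14) give
$$\|\mathcal T(u)\|_2\le C\int_0^tw(u')\,p(u-u')^{1/2}du'\le C\int_{\mathbb R}\min\{1,h/|v|\}^{5/4}dv+Ch^{5/4}\le Ch.$$
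The first two claims follow from the identities $\sum_\alpha\mathcal T_\alpha^2=\int w(u)\mathcal T(u)\,du$ and $\sum_\alpha\mathcal T_\alpha^3=\int w(u)\mathcal T(u)^2du$.

Let $\mathcal B_u=\{|z_u|^2/d\notin[1/R,R]\}$. We have $\mathbb E|z_u|^2\le K^2d$ and $\mathbb E|z_u|^{-2}=1/((d-2)\rho(u,0)^2)$. Markov's inequality gives $\mathbb P(\mathcal B_u)\le C/(R(u\wedge1)^2)$. Since a probability is at most $1$,
$$\mathbb P(\mathcal B_u)^{1/2}\le\mathbb P(\mathcal B_u)^{1/4}\le CR^{-1/4}(u\wedge1)^{-1/2}.$$
Finally, $\sum_\alpha(\mathcal T'_\alpha)^2\le\int w(u)\mathbf 1_{\mathcal B_u}\mathcal T(u)\,du$. The Cauchy–Schwarz inequality gives the third claim. ∎

**Lemma C.3 (Size of the Response).** *There are $c_1,h_1>0$, depending only on $K$, such that for $h\le h_1$ and $T\ge1$, some shift $\theta$ satisfies*
$$\mathbb E\sum_\alpha\Big|\delta\int_0^Tk(T-u)\nabla\phi_\alpha(y_u)\,du\Big|^2\ge c_1h.$$

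*Proof.* With the unitary Fourier transform, let
$$\Psi(y)=\int_{\mathbb R^5}\langle\nabla\phi(y+y'),\nabla\phi(y')\rangle\,dy'=\int_{\mathbb R^5}|\xi|^2|\hat\phi(\xi)|^2e^{i\langle\xi,y\rangle}d\xi.$$
Write $k_u=k(T-u)$. The average over $\theta\in[0,1)^5$ of the quantity in the lemma is
$$\int_0^T\!\!\int_0^Tk_uk_{u'}\,\psi(u,u')\,du\,du',$$
where
$$\psi(u,u')=\mathbb E\,\Psi\Big(\frac{y_u-y_{u'}}\delta\Big)=\int|\xi|^2|\hat\phi(\xi)|^2e^{-|\xi|^2\rho(u,u')^2/(2\delta^2)}d\xi.$$
This formula shows that $\psi\ge0$, and that $\psi\ge c$ when $|u-u'|\le h$. Since $\Psi$ is bounded and supported in $[-1,1]^5$, (14) also gives $\psi\le Cp(u-u')$.

Pairs with $|u-u'|>1$ contribute at most $Ch^{5/2}$ in absolute value. For the other pairs, use $k_uk_{u'}\ge k_u^2-K|k_u||u-u'|$ and $\int_{-1}^1|v|p(v)\,dv\le5h^2$. The average is then at least
$$ch\int_0^Tk_u^2\,du-Ch^2\ge c_1h$$
for small $h$. Some shift does at least as well as the average. ∎

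**Lemma C.4 (Contraction).** *In the setting of Theorem 4.2, there are $\beta>0$ and an inner product, equivalent to the Euclidean one with dimension-free constants, such that*
$$\langle y,(A-SMP)y\rangle_*\le-\beta|y|_*^2\qquad\text{whenever }mI\preceq M\preceq LI.$$
*In particular, two solutions driven by the same Brownian motion contract at rate $\beta$.*

*Proof.* For (1), use the Euclidean inner product and $\beta=m$. For (2), use the change of variables of Dalalyan & Riou-Durand (2020): set $p=x+v/\gamma$, $q=-v/\gamma$ and $|y|_*^2=|p|^2+|q|^2$. A direct calculation gives
$$\langle y,(A-SMP)y\rangle_*=-\frac{\langle p,Mp\rangle}\gamma+\frac{\langle q,Mq\rangle}\gamma-\gamma|q|^2.$$
Take $\beta=\min\{m,\gamma^2-L\}/\gamma$. For the last statement, let $M$ be the average Hessian on the segment joining the two positions. ∎

## D Smoothness of the Hard Potentials

**Lemma D.1.** *For each $r\ge0$, the function in (7) satisfies*
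$$\mathbb E\sup_x\|\nabla^rg_\sigma(x)\|_{\rm op}\le Ca\ell^{1-r}\sqrt{\log N},$$
*where $C$ depends only on $r$, $R$ and $c_0$.*

*Proof.* Khintchine's inequality and $n\ge d/9$ give, for $p\ge2$,
$$\Big(2^{-n}\sum_\nu|W_\nu v|^p\Big)^{1/p}\le C_p|v|/\sqrt d.\tag{15}$$
For $|x|\le\sqrt{2Rd}$ and $|v|\le1$, consider the Rademacher process
$$X(x,v)=\nabla^r\tilde g_\sigma(x)[v^{\otimes r}]=a\delta^{1-r}2^{-n/2}\sum_{\nu,\alpha}\sigma_{\nu\alpha}\,(\nabla^r\phi)(W_\nu x/\delta-\alpha-\theta)\big[(W_\nu v)^{\otimes r}\big].$$
For each $\nu$, at most one $\alpha$ contributes. So (15) gives $\|X(x,v)\|_2\le Cb$, where $b=a\ell^{1-r}/\sqrt d$.

In $X(x,v)-X(x',v')$, at most two indices $\alpha$ contribute for each $\nu$. Apart from the common prefactor, each coefficient is at most
$$C\delta^{-1}|W_\nu(x-x')|\,|W_\nu v|^r+C|W_\nu(v-v')|\big(|W_\nu v|+|W_\nu v'|\big)^{r-1},$$
with the second term absent when $r=0$. Hölder's inequality and (15) give
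$$\|X(x,v)-X(x',v')\|_2\le Cb\min\big\{1,\ |x-x'|/\ell+|v-v'|\big\}.$$

A Rademacher process has subgaussian increments in this $L^2$ metric. For $u\in(0,1]$, the index set is covered by at most $(C/(\delta u^2))^d$ balls of radius $Cbu$. Dudley's inequality bounds the expected supremum of the increments by a constant times the integral of the square root of the log covering number (Vershynin, 2018, Section 8.1). Hence
$$\mathbb E\sup|X|\le Cb+Cb\int_0^1\sqrt{d\log\frac C{\delta u^2}}\,du\le Ca\ell^{1-r}\sqrt{\log N}.$$

Finally, $\chi$ is supported in the ball $|x|\le\sqrt{2Rd}$, and $\|\nabla^j\chi\|_{\rm op}\le Cd^{-j/2}\le C\ell^{-j}$. The Leibniz rule, with the bound above for orders $0,\dots,r$, completes the proof. ∎

## E Some Properties of the Scheme

In this section, constants depend only on $m,L,\gamma$, and $h$ is sufficiently small.

**Lemma E.1 (Local Weak and Strong Errors).** *Let $y\sim\pi$, and let $y_h$ be the exact solution started at $y$. Then*
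$$\big\|\mathbb E[\Phi(y)-y_h\mid y]\big\|_2\le Ch^{3/2}\omega,\qquad\|\Phi(y)-y_h\|_2\le Ch\omega.$$

*Proof.* Here $O(\cdot)$ refers to the $L^2$ norm. Stationarity gives $\|y_t\|_2+\|\nabla f(x_t)\|_2\le C\sqrt d$, and hence $x_t-x=O(\sqrt d\,h^H)$ for $t\le h$. We have
$$y_t-\tilde y_t=-\int_0^te^{(t-u)A}S\big(\nabla f(x_u)-\nabla f(x)\big)\,du.$$
Since $\|Pe^{tA}S\|_{\rm op}\le t^{2H-1}$, this gives $x_t-\tilde x_t=O(\sqrt d\,h^{3H})$. Replacing $x_u$ by $\tilde x_u$ in the same identity at $t=h$ yields
$$y_h=\tilde y_h-\int_0^hF(t)\,dt+O(\sqrt d\,h^{1+3H}).\tag{16}$$
The remainder is $O(h^{3/2}\omega)$ because $H\ge\frac12$.

*Weak error.* Averaging $\frac h2(F(\tau)+F(h-\tau))$ over $\tau$ gives $\int_0^hF$. The last term of (5) has conditional mean zero, because $\zeta$ is symmetric and independent of $y$. The first claim follows from (16).

*Strong error.* Let $Z$ be a centered isotropic Gaussian vector, independent of $x$, with coordinate variance $t\le Ch^{2H}$. Then
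$$\nabla f(x+Z)-\nabla f(x)-\nabla^2f(x)Z=O(\omega).\tag{17}$$
Indeed, the norm of the left side is at most $L\sqrt{td}$ by A1, at most $L_3td$ by Taylor's theorem, and at most $Ct\sqrt d\,(1+G\log(e/t))$ by Lemma 4.1.

Put $\lambda=0$ for (1) and $\lambda=v$ for (2). In both cases,
$$\tilde x_t=x+t\lambda+b_t+O(\sqrt d\,h^{2H}).$$
Under $\pi$, the velocity is Gaussian and independent of $x$. So (17) applies to $Z=t\lambda+b_t$. Using also $e^{(h-t)A}=I+O(h)$ and $h^{1+H}\le h^{2H}$, we obtain, uniformly in $t\le h$,
$$F(t)=S\nabla^2f(x)(t\lambda+b_t)+O(\omega).$$
Conditionally on $\tau$, (17) also applies to $Z=\pm\zeta$. Thus
$$\tfrac12\big(\nabla f(x+\zeta)-\nabla f(x-\zeta)\big)=\nabla^2f(x)\zeta+O(\omega).$$
By the definition of $\zeta$,
$$\frac h2\big(\tau\lambda+b_\tau+(h-\tau)\lambda+b_{h-\tau}\big)+h\zeta=\int_0^h(t\lambda+b_t)\,dt.$$
So the Hessian terms in (5) and (16) cancel exactly, leaving $O(h\omega)$. ∎

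**Lemma E.2 (Stability).** *For deterministic $y,y'$ with $D=y-y'$, and the same $B$ and $\tau$ in both steps,*
$$|\Phi(y)-\Phi(y')-D|\le Ch|D|,\qquad\mathbb E|\Phi(y)-\Phi(y')|_*^2\le(1-\beta h)|D|_*^2.$$

*Proof.* Here all $O(\cdot)$ bounds hold pathwise, and primes denote quantities computed from $y'$. Let $w=\nabla f(x)-\nabla f(x')$. For $t\le h$,
$$\tilde y_t-\tilde y'_t=D+t(AD-Sw)+O(h^2|D|).$$
Let $M_t$ be the average Hessian on the segment from $\tilde x'_t$ to $\tilde x_t$. The two values of $F(t)$ then differ by $S(M_tPD-w)+O(h|D|)$.

In (5), the terms containing $w$ cancel. With $M=\frac12(M_\tau+M_{h-\tau})$, we get
$$\Phi(y)-\Phi(y')=D+h(A-SMP)D+h\Xi+O(h^2|D|),$$
where $h\Xi$ is the difference between the last terms of (5). We have $|\Xi|\le C|D|$, which proves the first claim.

Also, $\mathbb E\Xi=0$ by the symmetry of $\zeta$, and $mI\preceq M\preceq LI$ on every path. Expanding the square and applying Lemma C.4 gives
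$$\mathbb E|\Phi(y)-\Phi(y')|_*^2\le(1-2\beta h+Ch^2)|D|_*^2,$$
which proves the second claim for small $h$. ∎
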